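# Aperiodic playing sequences and best-response dynamics in many-action games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which deterministic orders of play lead best-response dynamics to a pure Nash equilibrium in a typical generic game with a fixed number $n\ge3$ of players and a large number $k$ of actions. A cyclic order is known to fail in almost every game. We show that if the order of play has $O(l)$ subwords of length $l$, then play converges in only a fraction $O(1/\log k)$ of games. If instead every player moves with bounded gaps, and occurrences of any subword of length $l$ are $\Omega(l^{1+\varepsilon})$ steps apart, then play converges in a positive fraction of games within $O(k^{n-1})$ steps. No order of play can improve this time scale. Under two further regularity conditions we determine the limiting distribution of the convergence time on this scale. As an application, suppose that each player revises at regular intervals. Three players with rates $1,\sqrt2,\sqrt3$ reach an equilibrium in a positive fraction of games, whereas with rates $1,\sqrt2,1+\sqrt2$ the fraction vanishes. With suitable rates, $n$ players reach an equilibrium, as $k\to\infty$, in all but a fraction $O(n^{-1/4})$ of the games that have one.

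## 1 Introduction

Can players who do no more than best-respond to one another be expected to arrive at a Nash equilibrium? In the worst case they cannot: Hart and Mas-Colell (2003, 2006) ruled out such a guarantee for wide classes of uncoupled dynamics. Johnston, Savery, Scott and Tarbush (2023, 2026) showed that typical games behave better. Their second paper considers generic games with $n\ge3$ players and $k\to\infty$ actions that have a pure Nash equilibrium. In all but a limiting fraction $\zeta_n$ of these, every non-equilibrium profile has a best-response path to every pure equilibrium. Here $\zeta_3\approx0.0132$ and $\zeta_n\to0$.

Whether play follows such a path depends on the order in which the players move. A random order eventually tries every finite succession of moves, so connectivity is enough for it to converge. The same holds for a deterministic order that contains every such succession. Neither argument gives a useful bound on the time taken. At the other extreme, Heinrich et al. (2023) proved that a cyclic order converges in only a fraction $k^{-(n-1)/2+o(1)}$ of games, and they examined intermediate orders by simulation.

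This paper asks how much variety the order of play needs. Aperiodicity turns out to be insufficient, since every sequence of linear subword complexity fails (Theorem 1). Randomness turns out to be unnecessary. If players move with bounded gaps and the distance between repetitions of a subword grows like any power greater than one of its length, then play converges in a positive fraction of games, on the best possible time scale (Theorem 3). Under additional regularity conditions we find the exact limit law (Theorem 5). These results apply to players who revise on their own regular clocks, and they give a deterministic counterpart to the convergence result of Johnston et al. (2026) (Theorem 6 and Corollary 7).

The main difficulty is that, once the game is drawn, no randomness is left. Play starts to meet best responses that it has already used after about $k^{(n-1)/2}$ steps, but it needs about $k^{n-1}$ steps to find an equilibrium. We must show that, throughout this longer period, it does not become confined to the part of the game that it has already seen.

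**Roadmap.** Sections 1.1 to 1.4 give the model, the results, their implications and related work. Section 2 restates the problem in terms of paths in a random graph, and Section 3 deduces Theorems 3 and 5 from two technical results. The remaining proofs occupy Sections 4 to 9.

### 1.1 Model

We use the setting of Johnston et al. (2026). There are $n$ players, each with action set $[k]$ and ordinal preferences over the profiles in $[k]^n$. A game is *generic* if no player is indifferent between two profiles that differ only in that player's action. Probabilities refer to a uniformly random generic game, so they are fractions of games. Throughout, $n\ge3$ is fixed and $k\to\infty$. The probability that a pure Nash equilibrium exists tends to $1-e^{-1}$ (Dresher, 1970).

A *playing sequence* is a sequence $w=w_1w_2\cdots$ of players with $w_t\ne w_{t+1}$. It depends neither on the game nor on $k$. Play starts at a profile $X_0$, and $X_t$ is obtained from $X_{t-1}$ by letting player $w_t$ best-respond. Excluding immediate repetitions loses nothing, since they would not change the profile. Let
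$$\tau=\inf\{t\ge1: X_t\text{ is a pure Nash equilibrium}\}.$$
By symmetry, the law of $\tau$ does not depend on $X_0$.

A *word* is a finite non-empty string of players with no two adjacent letters equal. A *factor* of $w$ is a word that occurs in consecutive positions of $w$. The *complexity* $p(l)$ is the number of factors of length $l$.

### 1.2 Results on playing sequences

Our first result limits what any playing sequence can achieve.

**Theorem 1.** *For every playing sequence, $\mathbb P(\tau\le sk^{n-1})\le s$ for all $s>0$, and*
$$\limsup_{k\to\infty}\mathbb P(\tau<\infty)\le 2\Big(\sum_{l\ge1}\frac1{p(l)}\Big)^{-1}.$$
*If $p(l)=O(l)$, then $\mathbb P(\tau<\infty)=O(1/\log k)$.*

Our main results go in the opposite direction.

**Definition 2.** A playing sequence is *irregular* if there are $g\in\mathbb N$ and $\varepsilon\in(0,1]$ such that

- **(I1)** every $g$ consecutive letters include all the players;
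- **(I2)** two occurrences of the same word of length $l$ begin at least $l^{1+\varepsilon}/g$ positions apart.

**Theorem 3.** *If the playing sequence is irregular, then there is a constant $C$ such that, for all $s>0$,*
$$\liminf_{k\to\infty}\mathbb P(\tau\le sk^{n-1})\ge s-Cs^2 .$$

For small $s$ this matches the universal bound in Theorem 1 to first order. The requirement $\varepsilon>0$ cannot be dropped. The square-free Thue–Morse sequence on three letters satisfies (I1), and it satisfies (I2) with $\varepsilon=0$, but it has linear complexity.

For an exact limit we need two more conditions.

**Definition 4.** A playing sequence is *well mixed* if

- **(M1)** every word $u$ has a frequency $\nu(u)$, in the sense that it occurs $(\nu(u)+o(1))T$ times in every $T$ consecutive letters, uniformly as $T\to\infty$;
- **(M2)** any two players can be named $j$ and $j'$ so that, for every $i\ne j'$, some word of positive frequency begins and ends with $j$ and contains $j'$ exactly once, immediately after an $i$.

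Condition (M2) is used only to exclude certain bounded sets of non-equilibrium profiles in which play could be trapped.

The limit is described by a branching process whose types are words. The first generation has one individual of each type $i\in[n]$. An individual of type $u=u_1\cdots u_r$ has an independent $\mathrm{Poi}(1)$ number of children of type $ju$ for each $j\ne u_1$. Let $Z(u)$ be the number of individuals of type $u$, and put
$$W=\lim_{r\to\infty}\sum_{|u|=r}\nu(u)Z(u).$$
These sums form a non-negative martingale. For an irregular sequence satisfying (M1), Lemma 12 gives
$$\mathbb EW=1,\qquad \operatorname{Var}W=\sum_{|u|\ge2}\nu(u)^2<\infty. \tag{1}$$

**Theorem 5.** *If the playing sequence is irregular and well mixed, then for all $s>0$,*
$$\lim_{k\to\infty}\mathbb P(\tau\le sk^{n-1})=1-\exp\big(\mathbb Ee^{-sW}-1\big).$$

The formula can be read as follows. A game has a $\mathrm{Poi}(1)$ number of equilibria, and each is found at an exponential rate given by its own copy of $W$. If types are ignored, the branching process is the one that Johnston et al. (2026) use to decide whether an equilibrium can be reached. The weights $\nu$ record how much of that basin the order of play can use. Letting $s\to\infty$ gives
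$$\liminf_{k\to\infty}\mathbb P(\tau<\infty)\ge1-e^{-\mathbb P(W>0)}. \tag{2}$$

We do not claim equality in (2). Nor do we classify all sequences: our lower bounds require irregularity, which excludes, for example, an independent random order.

### 1.3 Implications for adaptive dynamics in games

Suppose that player $i$ best-responds at each real time $t>0$ with $\alpha_it+\varphi_i\in\mathbb Z$, where $\alpha_i>0$ is a *rate* and $\varphi_i$ is a *phase*. Assume that no two revisions are simultaneous. Listing the revising players in order and deleting immediate repetitions gives a *clock sequence*. The resulting dynamic is deterministic and uncoupled. Each player needs only a clock, their own preferences and the current profile.

**Theorem 6.** *Consider a clock sequence with $n\ge3$ players.*

1. *If the rates span a space of dimension at most two over $\mathbb Q$, then $\mathbb P(\tau<\infty)=O(1/\log k)$.*
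2. *For Lebesgue-almost all rates, and for all algebraic rates that are linearly independent over $\mathbb Q$, the sequence is irregular and well mixed. Theorems 3 and 5 therefore apply.*

With many players, clocks find an equilibrium in almost every many-action game that has one.

**Corollary 7.** *Let $\alpha_1,\alpha_2,\ldots\in[1,2]$ be algebraic and linearly independent over $\mathbb Q$. There is a constant $C$ such that, for every $n\ge3$, the clock sequence with rates $\alpha_1,\dots,\alpha_n$ and zero phases satisfies*
$$\liminf_{k\to\infty}\mathbb P(\tau<\infty\mid\text{a pure Nash equilibrium exists})\ge1-Cn^{-1/4}.$$

### 1.4 Related work

The closest papers are Heinrich et al. (2023) and Johnston et al. (2026), discussed above. Lemma 13 below adapts the latter's backward exploration. Amiet et al. (2021) treat random orders in games with many players and two actions, and Karelas et al. (2026) describe the cycles of two-player random games. Jaggard et al. (2014) construct deterministic uncoupled dynamics that find a pure equilibrium whenever there is one. Their players use longer recall to coordinate an exhaustive search, whereas ours only best-respond.

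A game can also be viewed as an automaton whose letters are the players. Nicaud (2014) and Chapuy and Perarnau (2023) construct synchronizing words for random automata, the latter by rewiring transitions. Chapuy and Perarnau (2026) study compositions of random functions along a word. In cryptography, Andreeva et al. (2008) exploited low subword complexity in an iteration of this kind.

The series in Theorem 1 is a lower bound on the electrical resistance of the tree of factors. The link between resistance and survival on trees is due to Lyons (1992). Clock sequences, before repetitions are deleted, are the billiard words studied by Arnoux et al. (1994).

## 2 Paths in the random best-response graph

Put $N=k^{n-1}$. A *line in dimension $i$* is a set of $k$ profiles that agree outside coordinate $i$, so there are $N$ lines in each dimension. The *winner* of such a line is the profile on it at which $i$ is best-responding, and the $i$th coordinate of the winner is the line's *winning action*. In a uniformly random generic game the winners are independent and uniform. This is the model $\vec L(n,k)$ of Johnston et al. (2026), and from now on a game means a choice of winners. The pure Nash equilibria are the *sinks*, the profiles that win all $n$ of their lines.

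A *path* $P=(I,y)$ is specified by an interval $I$ of times and a starting profile $y$. At each step $t\in I$ it *uses* the line in dimension $w_t$ through the current profile, and moves to its winner. Its length is $|P|=|I|$. It *covers* the profiles on the lines that it uses. The *trajectory* is the path from $X_0$ over all times. We take $X_0$ to be uniform and independent of the game.

Let $F$ be a fixed set of lines. Whether a path uses some line of $F$ does not depend on the winners of the lines in $F$. Also, if $y$ is uniform, then by symmetry the line used at each step is uniform in its dimension, so
$$\mathbb P\big((I,y)\text{ uses a line of }F\big)\le|F||I|/N. \tag{3}$$

Let $\operatorname{cov}(T)$ be the fraction of profiles covered by the first $T$ steps of the trajectory.

**Lemma 8.** $\mathbb P(\tau\le T)=\mathbb E\operatorname{cov}(T)$.

*Proof.* A profile $x$ is a sink with probability $k^{-n}$. By the observation above, this is independent of whether $x$ is covered by time $T$. Both events occur exactly when $x$ is a sink and $X_T=x$. Now sum over $x$. ∎

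An *echo* between paths $P$ and $Q$ is a maximal sequence of pairs of times $(t,t'),(t+1,t'+1),\dots$ at which $P$ and $Q$ use the same line. Its *shift* is $t'-t$. By (I2),
$$\text{an echo with shift }\Delta\ne0\text{ has length at most }g|\Delta|^{1-\varepsilon/2}. \tag{4}$$
We write $P\wedge Q$ for the number of lines used by both paths, and $\operatorname{ex}(P)$ for $|P|$ minus the number of distinct lines used by $P$.

**Definition 9.** A path is *tame* if it uses no line more than $\log N$ times within any $k^{1/10}$ consecutive steps. A path *reaches a line tamely* if some tame initial segment uses that line.

**Conventions.** In Sections 3, 4, 6, 7 and 8 the sequence $w$ is irregular, although Lemma 13 does not involve $w$. In those sections all times lie in $[1,N\log N]$. Constants may depend on $n$, on $w$ and on other fixed parameters. We ignore rounding.

An event holds *with overwhelming probability* if it fails with probability $O(N^{-C})$ for every $C$. Following Erdős, Knowles and Yau (2013), we write $X\prec Y$ if, for every $\eta>0$, we have $X\le N^\eta Y$ with overwhelming probability. A bound stated for paths with some property is asserted on the event that they have that property. All such bounds are uniform in the intervals and starts. There are only polynomially many of these, so the bounds hold for all of them simultaneously.

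## 3 Proofs of Theorems 3 and 5

We deduce the two theorems from two results that are proved later. The first concerns the time $\tau'$ at which the trajectory first ceases to be tame.

**Lemma 10.** *There is a constant $C$ such that $\mathbb P(\tau'\le sN)\le Cs+o(1)$ for every fixed $s>0$. If $w$ is well mixed, then $\mathbb P(\tau'\le sN<\tau)\to0$.*

To estimate coverage, we cut the trajectory into pieces of length $N^{1-\delta}$. The start of a piece depends on the game in a complicated way. We avoid this dependence by proving an estimate that holds for all starts at once.

**Proposition 11.** *Fix $m\ge1$, let $\delta>0$ be sufficiently small, and put $\sigma=N^{-\delta}$ and $J=\sigma N$. With overwhelming probability, the following holds for all tame paths $P_1,\dots,P_m$ of length $J$ on disjoint intervals. The fraction $Y$ of profiles covered by every $P_i$ is $O(\sigma^m)$, and it is $(1+o(1))\sigma$ if $m=1$. If (M1) holds, then*
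$$Y=(\mathbb EW^m+o(1))\sigma^m.$$

The idea is that a path which makes $g$ consecutive steps on unused lines arrives at a uniformly random profile. If such places are plentiful, a long path can be compared with many independent short ones. In Section 7 we prove that they are plentiful by induction on the length. An estimate at one scale gives a weak estimate at the next, which permits the comparison, and the comparison restores the strong estimate. Section 8 then compares the short paths with the branching process.

*Proof of Theorem 3.* Split $[1,sN]$ into $s/\sigma$ intervals of length $J$. If $\tau'>sN$, then the corresponding pieces of the trajectory are tame. Proposition 11 with $m=1,2$ and Bonferroni's inequality then give
$$\operatorname{cov}(sN)\ge s-O(s^2)-o(1)$$
with overwhelming probability. The theorem follows from Lemmas 8 and 10. ∎

*Proof of Theorem 5.* Put $\psi(s)=1-\mathbb Ee^{-sW}$. Fix $m$, choose $\delta$ small enough for Proposition 11 to apply to any number of paths up to $m+1$, and split $[1,sN]$ as before. On the event $\tau'>sN$, with overwhelming probability, the Bonferroni inequalities place $\operatorname{cov}(sN)$, up to $o(1)$, between the $m$th and $(m+1)$th partial sums of
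$$\sum_{j\ge1}(-1)^{j-1}\frac{s^j\,\mathbb EW^j}{j!}.$$
By Lemma 12, $W$ has all exponential moments, so this series converges to $\psi(s)$. Since $m$ is arbitrary, Lemma 10 shows that
$$\big(\operatorname{cov}(sN)-\psi(s)\big)\mathbf 1_{\{\tau>sN\}}\to0$$
in probability, for every fixed $s$.

Coverage increases by at most $1/N$ per step, and by at most $n/N$ in total after time $\tau$. Also $0\le\psi'\le1$. Applying the last display at a fine finite set of values in $[0,s]$ therefore gives $\operatorname{cov}(sN)-\psi(\min\{s,\tau/N\})\to0$ in probability. By Lemma 8, the function $F_k(s)=\mathbb P(\tau\le sN)$ satisfies
$$F_k(s)=\int_0^s\psi'(r)\big(1-F_k(r)\big)\,dr+o(1).$$
The function $F=1-e^{-\psi}$ satisfies the same equation without the error term. Hence $\Delta=\limsup_k|F_k-F|$ satisfies $\Delta(s)\le\int_0^s\Delta(r)\,dr$, and $\Delta=0$ by Gronwall's inequality. ∎

## 4 Probabilistic preliminaries

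We use three standard facts. They follow from Markov's inequality, Chernoff's method and Burkholder's inequality, respectively.

- **(P1)** Suppose that $0\le X\le N^{O(1)}$ and that $Y\ge N^{-O(1)}$ is deterministic. Then $X\prec Y$ if and only if $\mathbb EX^m\le N^{o(1)}Y^m$ for every fixed $m$.
- **(P2)** If adapted random variables lie in $[0,M]$ and their conditional means sum to at most $M'$, then their sum is $\prec M+M'$.
- **(P3)** Let $Y$ be a function of independent variables, and let $Y^{(i)}$ be its value after the $i$th variable is resampled. Then $\|Y-\mathbb EY\|_q^2\le C_q\sum_i\|Y-Y^{(i)}\|_q^2$ for $q\ge2$.

### 4.1 The branching process

For a finitely supported measure $\mu$ on words, let $\bar\mu(u)$ be the total mass of the words that have $u$ as a suffix, and put $V_\mu=\sum_u\mu(u)Z(u)$. Call $\mu$ *admissible* if its total mass is at most $1$ and $\bar\mu(u)\le f_{|u|}$ for all $u$, where $f_l=2gl^{-1-\varepsilon}$.

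**Lemma 12.** *For each $\theta>0$, $\mathbb Ee^{\theta V_\mu}$ is bounded uniformly over admissible $\mu$. If (M1) holds, then $W$ has all exponential moments and satisfies (1). In that case $V_\mu\to W$ in every $L^q$ along any sequence of admissible measures with $\bar\mu(u)\to\nu(u)$ for all $u$.*

*Proof.* Let $\phi(u)$ be the logarithm of the moment generating function, at $\theta$, of the contribution to $V_\mu$ made by an individual of type $u$ and its descendants. Then
$$\phi(u)=\theta\mu(u)+\sum_{j\ne u_1}\big(e^{\phi(ju)}-1\big).$$
Choose $r$ with $2\theta\sum_{l>r}f_l\le\log2$. Since $e^x-1\le x(1+x)$ on $[0,1]$, downward induction on $|u|\ge r$ gives
$$\phi(u)\le\theta\bar\mu(u)\prod_{l>|u|}(1+2\theta f_l)\le2\theta\bar\mu(u).$$
At most $r$ further steps of the recursion bound $\phi$ on single letters. This proves the first assertion.

The conditional expectation of $V_\mu$ given the first $r$ generations is
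$$\sum_{|u|<r}\mu(u)Z(u)+\sum_{|u|=r}\bar\mu(u)Z(u).$$
For $r\ge2$, the increment of this martingale at generation $r$ has variance $\sum_{|u|=r}\bar\mu(u)^2\le f_r$.

By (I2), the restriction of $\nu$ to words of any one length is admissible, which gives the assertions about $W$. Finally, $\bar\mu\to\nu$ implies $\mu(u)=\bar\mu(u)-\sum_j\bar\mu(ju)\to0$. Since $\sum f_r<\infty$, we get $V_\mu\to W$ in $L^2$, and the exponential bound extends this to $L^q$. ∎

Fix a profile $x$. Say that a line in dimension $u_1$ *leads to $x$ along* $u=u_1\cdots u_r$ if, when players $u_1,\dots,u_r$ move in turn from a point of that line, the last line used contains $x$. Let $Z_x(u)$ be the number of such lines.

**Lemma 13.** *Let $\mathcal U$ be a finite set of words that is closed under taking non-empty suffixes. The game and the branching process can be coupled so that, with probability $1-O(|\mathcal U|k^{-1/3})$, we have $Z_x(u)=Z(u)$ for all $u\in\mathcal U$ and no line is counted for two different words.*

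*Proof.* A line in dimension $j$ leads to $x$ along $ju$ exactly when its winner lies on a line that leads to $x$ along $u$. We explore backwards using this rule.

Initially the $n$ lines through $x$ are *found*. We reveal their winners and abort if one of them is $x$. An *examination* takes a found line $\ell$ of type $u$ and a letter $j$ with $ju\in\mathcal U$. It tests which of the $k$ lines in dimension $j$ meeting $\ell$ have their winners on $\ell$. These become found lines of type $ju$, with parent $\ell$. We abort if the number of examinations or of found lines exceeds $A=k^{1/3}$.

Call the test of an unfound line *special* if that line contains the winner of a found line, or meets $\ell$ at a point of another found line. We also abort if a special test succeeds. Each examination has at most $2A$ special tests, each with success probability at most $1/(k-A)$.

Until we abort, the winner of a found line lies on no found line other than itself and its parent. Thus no line is found twice. In each examination, at least $k-3A$ tests are non-special tests of unfound lines. None of these has been made before, and they succeed independently with probabilities between $1/k$ and $1/(k-A)$. By Le Cam's inequality, the number of successes is within $O(A/k)$ of $\mathrm{Poi}(1)$ in total variation.

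These errors total $O(A^2/k)$. The branching process has on average $|\mathcal U|$ individuals with types in $\mathcal U$, so it exceeds our size limits with probability $O(|\mathcal U|/A)$. ∎

### 4.2 Resampling

Consider an exploration that follows finitely many paths, one after another, revealing each winner when it is first needed. The starts and stopping times may depend on the winners already revealed, and on auxiliary randomness independent of the game $G$. A step is *old* if its line was used at an earlier step of the exploration. It is *shared* if its line is used at any other step.

A *block* is a set of $g$ consecutive times on one of the paths. We choose disjoint blocks using only the auxiliary randomness.

**Lemma 14.** *We can couple $G$ with a uniformly random game $G'$ and a uniformly random profile $y_B$ for each block $B$ so that the following hold.*

1. *The game $G'$, the profiles $y_B$ and the auxiliary randomness are independent. Moreover, $y_B$ is uniform given $G'$ and everything revealed before $B$.*
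2. *If $B$ is completed and none of its steps is old, then the path is at $y_B$ at the end of $B$.*
3. *A line whose first use is outside the blocks has the same winner in $G$ and $G'$.*

*Proof.* Sample $G'$ and the $y_B$ independently. By (I1), every player moves in every block. Assign the $i$th coordinate of $y_B$ to the last move of player $i$ in $B$, and assign independent uniform actions to the other moves in $B$.

Now run the exploration. A line first used in a block receives the assigned action as its winning action. Every other line receives its winner from $G'$. Each new winner is read from a variable that has not yet been inspected, so $G$ is uniform and independent of the auxiliary randomness. The three properties follow from the construction. ∎

In particular, if no block contains a shared step, then the parts of the paths between blocks are paths in $G'$. They begin at the original starts and at the profiles $y_B$. We will use this as follows: if an event $\mathcal E$ in $G$ forces an event $\mathcal E'$ with conditional probability at least $c$ over the choice of blocks, then $\mathbb P(\mathcal E)\le\mathbb P(\mathcal E')/c$.

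A *grid of spacing $d$* has a block beginning at every time congruent to a uniformly random offset modulo $d$, omitting blocks that do not fit in the path. A given time lies in a block with probability at most $g/d$. The intervals left by the blocks are *stretches*.

## 5 Sequences of low complexity rarely converge

*Proof of Theorem 1.* The first bound follows from Lemma 8, since $\operatorname{cov}(T)\le T/N$. The same lemma shows that $\mathbb P(\tau<\infty)$ is the probability that a fixed profile $x$ is ever covered.

If $x$ is covered at a time $t\ge r$, then $Z_x(u)>0$ for some factor $u$ of length $r$. For a factor $u$ with $|u|\le r$, let $a_u$ be the probability that an individual of type $u$ has a descendant, possibly itself, whose type is a factor of length $r$. Put $A_l=\sum_{|u|=l}a_u$. By Lemma 13,
$$\mathbb P(\tau<\infty)\le \frac rN+A_1+O\Big(k^{-1/3}\sum_{l\le r}p(l)\Big). \tag{5}$$

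For $|u|<r$ we have $a_u=1-\exp(-\sum_ja_{ju})$, where the sum is over factors $ju$. Concavity and the inequality $1-e^{-z}\le z/(1+z/2)$ give
$$A_l\le p(l)\big(1-e^{-A_{l+1}/p(l)}\big),\qquad\text{and so}\qquad\frac1{A_l}\ge\frac1{A_{l+1}}+\frac1{2p(l)}.$$
Since $A_r=p(r)$, we obtain $A_1\le2/\sum_{l\le r}p(l)^{-1}$. For the second assertion, let $k\to\infty$ and then $r\to\infty$ in (5). For the third, take $r=k^{1/10}$. ∎

## 6 Short paths rarely meet

If two paths have the same start, a *reunion* is an echo between them that does not begin at the first step of both.

**Lemma 15.** *Let $I$ and $I'$ be intervals of length at most $D\le k^{1/10}$.*

1. *For any line $\ell$, the fraction of $y$ for which $(I,y)$ uses $\ell$ is $\prec D^2/N$.*
2. *The fraction of $y$ for which $(I,y)$ repeats a line, or has a reunion with $(I',y)$, is $\prec D^2/k$.*
3. *Two tame paths on $I$ and $I'$ have $\prec1$ echoes.*

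*Proof.* For part 1, follow $m$ paths on $I$ from independent uniform starts. Stop each one when it meets $\ell$ or a line used by an earlier path. By (3) and the observation preceding it, each is stopped with conditional probability at most $D(mD+1)/N$. This bounds the $m$th moment of the fraction in question, and (P1) applies.

Call it an *accident* when a newly revealed winning action, or a coordinate of a new random start, is an action that has already appeared for the same player. A line whose winning action was an accident is *accidental*. In an exploration of $O(D)$ steps, the probability of at least $m$ accidents is $O((D^2/k)^m)$.

For part 2, explore the two paths from each of $m$ independent uniform starts, following their common initial part only once. Suppose that the exploration from one start has no accident. Each line then has a fixed coordinate that appeared for the first time immediately before its use, so the line is new. The only possible exception is the first line of the second path after the words diverge. This line could only equal a line used by the first path after the divergence. The first of those has a different dimension, and the others involve a more recent action. Thus all the lines are distinct. The $m$th moment of the fraction is therefore at most the probability of $m$ accidents, and (P1) applies.

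For part 3, explore the two paths from their fixed starts. Call a step *clean* if it is preceded on its path by $g$ steps that use no accidental line. We claim that
$$\text{two clean steps on the same line are preceded by the same line.} \tag{6}$$
Let the common line be $\ell$, in dimension $i$. Distinct non-accidental lines in one dimension have distinct winning actions. Hence, for each $j\ne i$, the last line in dimension $j$ is the same line $\ell_j$ before both steps. Suppose that the two immediate predecessors are $\ell_j$ and $\ell_{j'}$ with $j\ne j'$. Both have their winners on $\ell$, so each has the other's winning action as a fixed coordinate. Whichever was revealed later is then accidental. This contradiction proves (6).

There are $\prec1$ accidents, so by tameness $\prec1$ steps are not clean. By (6), the first pair of every echo includes such a step. By tameness again, each step belongs to at most $\log N$ echoes. ∎

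*Proof of Lemma 10.* In the well mixed case, enlarge $g$ so that every $g$ consecutive letters contain the finitely many words required by (M2). Put $q=g+3$. By (I2), no factor is a $(q-1)$th power.

We first show that a path that is not tame contains a short closed path. By a union bound, there is a constant $m_0$ such that, with probability $1-o(1)$, no path of length at most $k^{1/10}$ has more than $m_0$ accidents when explored on its own. Suppose that such a path uses a line more than $\log N$ times.

Form a directed graph on its lines by joining consecutive ones. By (6), clean steps account for at most one edge into each vertex. The other edges lie within $g$ steps of the first line or of an accidental line. Out-degrees are less than $n$, so there are $O(1)$ such edges. Hence all but $O(1)$ vertices have in-degree and out-degree one. Cutting at the exceptional vertices and at the endpoints expresses the path as a concatenation of at least $\log N-1$ segments, drawn from a list of size $C_0=O(1)$.

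Any string of length $q^{C_0}$ on $C_0$ ordered symbols has a substring whose largest symbol occurs at least $q$ times. Indeed, if the largest symbol occurs fewer than $q$ times, then some substring of length $q^{C_0-1}$ avoids it, and we can use induction. Apply this to the first $q^{C_0}$ segments, ordered by length. We find a segment, of length $l$ say, that occurs $q$ times within $q^{C_0}l$ steps. By (I2), $l=O(1)$. So some line is used $q$ times within $M=O(1)$ steps.

The steps following the first of these uses, up to the last, form a *loop*: a path of length between $g$ and $M$ that ends at its starting profile.

Consider loops with $e$ distinct lines and $v$ distinct pairs of a player and an action. Every action on a loop is the winning action of one of its lines, so $v\le e$. Identify loops that have the same word and the same profiles. There are then $O(k^v)$ candidates, each present with probability at most $k^{-e}$. Given that one is present, (3) shows that the trajectory uses one of its lines by time $sN$ with probability at most $Ms$. This proves the first assertion.

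The same count shows that, with probability $1-o(1)$, every loop has $v=e$. Each action on a loop then determines the line that produces it. Repeat the loop found above periodically. If each of its lines had only one predecessor, its word would be a power with exponent at least $q-1$. So some line $\ell$ has two predecessors.

Their winners lie on $\ell$. They therefore have different dimensions, and we call them $\ell_j$ and $\ell_{j'}$, naming the dimensions $j,j'$ as in (M2). Each has the other's winning action as a fixed coordinate. Hence the last move of $j'$ before any use of $\ell_j$ is on $\ell_{j'}$, and conversely. Now look only at the moves of $j$ and $j'$. Working backwards and using periodicity, we see that every maximal run of moves by $j'$ ends on $\ell_{j'}$.

For each $i\ne j'$, (M2) provides a move of $j'$ that immediately follows a move of $i$ and is a run by itself. This move and the previous move of $j'$ are both on $\ell_{j'}$, so this move does not change the profile. Thus the winner of $\ell_{j'}$ also wins its line in dimension $i$. It is therefore a sink, and $\tau\le\tau'$. ∎

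## 7 Long paths have small overlaps

Let $h(D)$ be the maximum, over lines $\ell$ and intervals $I$ of length at most $D$, of the fraction of $y$ for which $(I,y)$ reaches $\ell$ tamely. Put $\beta=\varepsilon/(20n)$.

**Proposition 16.** *Fix $\delta\in(0,1/2)$. Let $D\le N^{1-\delta}$, and let $P$ and $Q$ be tame paths of length at most $N^{1-\delta}$.*

1. $h(D)\prec D/N$.
2. *If $P$ and $Q$ have no echo longer than $\lambda\ge1$, then $P\wedge Q\prec\lambda+|P||Q|/N$.*
3. $\operatorname{ex}(P)\prec|P|^{1-\beta}+|P|^2/N$.

*Proof.* Let $D_0=N^\eta$, where $\eta>0$ is small enough that $D_0\le\min\{k^{1/10},N^{\delta/10}\}$. Put
$$\Lambda=D_0^{\beta/2},\qquad K=\Lambda^{1/10}.$$
Let $r(D)$ be the maximum, over intervals $I,I'$ of length at most $D$, of the fraction of $y$ for which tame initial segments of $(I,y)$ and $(I',y)$ have a reunion of length at least $D/\Lambda$. We write $h'$ and $r'$ for the corresponding quantities in the game $G'$ of Lemma 14.

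We prove the following statements for $D=D_0K^i\le KN^{1-\delta}$, by induction on $i$.

- **(H$_D$)** $h(D)\prec D_0D/N$.
- **(R$_D$)** $r(D)\prec1/D_0$.
- **(E$_D$)** Two tame paths of length at most $D$ have $\prec1$ echoes of length at least $4D/\Lambda$.
- **(O$_D$)** If tame paths $P,Q$ of length at most $D$ have no echo longer than $\lambda\ge1$, then $P\wedge Q\prec\lambda+D_0|P||Q|/N$.

The induction has a bounded number of steps, and $D_0D/N\le D_0^{-8}$ throughout. Lemma 15 gives all four statements for $D=D_0$.

We first note that (O$_d$) implies
$$\operatorname{ex}(P)\prec|P|^{1-\beta}+D_0|P|^2/N\qquad\text{for tame }P\text{ with }|P|\le d. \tag{7}$$
Indeed, if a path of length $l$ has halves $P_1$ and $P_2$, then its excess is $\operatorname{ex}(P_1)+\operatorname{ex}(P_2)+P_1\wedge P_2$. By (4) and (O$_d$), the last term is $\prec l^{1-\varepsilon/2}+D_0l^2/N$. Halve repeatedly until $l\le k^{1/10}$. At that point Lemma 15(3), applied to a path and itself, together with (4) bounds the excess by $\prec l^{1-\varepsilon/2}$. Summing and using $k^{\varepsilon/20}\ge N^\beta$ gives (7).

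Now assume the four statements for $d$, and let $D=Kd$. Split paths of length at most $D$ into at most $K$ parts of length at most $d$. Then (4), (7) and (O$_d$) show that tame paths $P,Q$ of length at most $D$ satisfy
$$\operatorname{ex}(P)\prec D/\Lambda^2, \tag{8}$$
$$P\wedge Q\prec K^2D/\Lambda=dK^{-7}\quad\text{if they have no echo longer than }4D/\Lambda. \tag{9}$$

**Claim 1.** *(O$_D$) holds for $\lambda\le4D/\Lambda$.*

*Proof.* Let $P,Q$ be as in (O$_D$). We show first that if every subpath of $Q$ of length at most $d$ has at most $M$ lines in common with $P$, then
$$P\wedge Q\prec M+D_0|P||Q|/N. \tag{10}$$
We may assume that $|Q|>d$. Explore $P$ and then $Q$, with a grid of spacing $d/2$ on $Q$. By (8) and (9) there are $\prec dK^{-7}$ shared steps, so with probability at least $1/2$ no block contains one.

In that case $P$ is a path of $G'$, and $P\wedge Q\le M+\sum_B\xi_B$. Here $\xi_B$ is the number of lines of this path of $G'$ that are reached tamely in $G'$ from $y_B$ during the stretch after $B$, truncated at $M$. Given $G'$, these $O(|Q|/d)$ variables are independent, with means at most $|P|h'(d)$. Now (P2) and (H$_d$) give (10).

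Apply (10) to $P^*$ and $Q$, where $P^*$ is any subpath of $P$ of length at most $d$, taking $M$ from (O$_d$). This gives $P^*\wedge Q\prec\lambda+D_0|P^*||Q|/N$. A second application of (10), with the roles of $P$ and $Q$ exchanged, proves the claim. ∎

Together with (8), Claim 1 has the following consequence.

> $(\ast)$ A bounded number of tame paths of length at most $D$, no two of which have an echo longer than $4D/\Lambda$, have $\prec D/\Lambda=dK^{-9}$ shared steps.

**Claim 2.** *(H$_D$) holds.*

*Proof.* Fix $I$, $\ell$ and $m$, and take $m$ paths on $I$ from independent uniform starts. By (P1), it suffices to bound the probability that they all reach $\ell$ tamely.

Explore the paths in turn. Stop the $j$th at the first time $t_j$ when it uses $\ell$, or uses the same line at the same time as an earlier stopped path. Echoes of shift zero between the stopped paths have length at most one, and (4) bounds the other echoes. So $(\ast)$ applies. Put the same grid of spacing $d/2$ on all the paths. With probability at least $1/2$, no block contains a shared step or one of the times $t_j$. Assume this. Write $y_{j,a}$ for the profile that Lemma 14 attaches to the block preceding stretch $a$ on path $j$, or for the original start if $a$ is the first stretch.

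Let $a$ be the stretch containing $t_j$. After $t_j$, the unstopped $j$th path runs along stopped paths of smaller index until it meets $\ell$. It therefore follows $G'$ until it meets $\ell$ or the stretch ends. Consequently, the path from $y_{j,a}$ in $G'$ tamely reaches one of at most $m$ lines during this stretch. These are $\ell$ and the last lines of the paths in $G'$ over the same stretch from $y_{i,a}$, for $i<j$.

There are $O(K)$ choices of $a$. Given $G'$ and all the profiles attached to earlier paths, the event just described has probability $O(Kh'(d))$. Thus all $m$ events occur with probability $O(K^m\,\mathbb E[h(d)^m])$. The claim follows from (H$_d$) and (P1). ∎

**Claim 3.** *(R$_D$) holds.*

*Proof.* Put $\lambda=D/\Lambda$. Fix $I$ and $I'$, and let $b$ be the length of the longest common prefix of their words. Let $A$ be the set of starts counted in the definition of $r(D)$, and let $\alpha$ be its density.

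For $y\in A$, let $P_y$ be the longest tame initial segment of $(I,y)$. Let $Q_y$ be the shortest initial segment of $(I',y)$ that has a reunion of length $\lambda$ with $P_y$. Then $Q_y$ is tame. Suppose that this reunion ends at the $a$th step of $P_y$ and the $a'$th step of $Q_y$. We have $a,a'>b$, since otherwise a word of length $\lambda$ would occur twice within one of the two intervals, contrary to (I2). Let $Q_y^+$ be the part of $Q_y$ after step $b$. By minimality, $P_y$ and $Q_y^+$ have no echo longer than $\lambda$.

Take independent uniform starts $z_1,\dots,z_m$. Let $\mathcal E$ be the event that they all lie in $A$ and that the paths just defined have no echo of length at least $\lambda$ between different starts. Mark every $\lambda$th line of each path. Each path has at most $\Lambda$ marked lines, and such an echo contains one of them. Choosing the starts in turn gives
$$\mathbb P(\mathcal E\mid G)\ge\big(\alpha-4m\Lambda h(D)\big)_+^m. \tag{11}$$

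Explore $P_{z_j}$ and then $Q_{z_j}^+$, for each $j$ in turn. On $\mathcal E$, statement $(\ast)$ applies to these paths. Each $j$ falls into one of the three cases below. At the cost of a factor $3^m$, we fix in advance which one.

- If $a\ge b+d/2$, put a block at a uniformly random position among steps $b+1,\dots,b+d/4$ of $P_{z_j}$.
- Otherwise, if $a'\ge b+d/2$, do the same on $Q_{z_j}$.
- Otherwise, put a block at a uniformly random position among steps $b-d/2+1,\dots,b-d/4$ of $P_{z_j}$. If $b\le d/2$, use no block.

With probability at least $1/2$, no block contains a shared step. Assume this.

In the first two cases, one of the two paths follows $G'$ from $z_j$. The other follows $G'$ from the independent profile $y_B$, and tamely reaches one of the marked lines of the former. Given $G'$, this has probability at most $\Lambda h'(D)$.

In the third case, both paths follow $G'$ from a common uniform start, which is $y_B$ or $z_j$. Within $d$ steps they have a reunion of length $\lambda\ge d/\Lambda$. Given $G'$, this has probability at most $r'(d)$.

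These events are independent for different $j$, given $G'$. Hence, for every $C$,
$$\mathbb P(\mathcal E)\le2\cdot3^m\,\mathbb E\big[(\Lambda h(D)+r(d))^m\big]+O(N^{-C}).$$
By Claim 2, $\Lambda h(D)\prec D_0^{-7}$. Combining this with (11), (R$_d$) and (P1) gives $\alpha\prec1/D_0$. ∎

**Claim 4.** *(E$_D$) holds.*

*Proof.* Again put $\lambda=D/\Lambda$. Fix the intervals and starts of $P$ and $Q$. Suppose that the paths are tame and have $m$ distinct echoes of length at least $4\lambda$.

Call a time $t$ of $P$ *suitable* for an echo if the echo includes the steps $t-\lambda,\dots,t+\lambda-1$ of $P$, and the $g$ lines beginning at $t$ are each used exactly once by $P$ and once by $Q$. By (8), each of the $m$ echoes has at least $\lambda$ suitable times. Choose times $t_1,\dots,t_m$ independently and uniformly from the interval of $P$. With probability at least $\Lambda^{-m}$, each $t_j$ is suitable for the $j$th echo. Assume this.

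Explore $P$ and then $Q$, with a block $B_j$ on $P$ beginning at each $t_j$. Each line of $B_j$ is used only once by $Q$, so a step of $B_j$ belongs to no other echo. In particular, the blocks are disjoint, and the $\lambda$ steps preceding a block meet no other block. By (I2), the word of length $\lambda$ beginning at $t_j$ occurs only once in the interval of $Q$. Thus $t_j$ alone determines when $Q$ passes through the lines of $B_j$. By Lemma 14, both paths leave these lines at the profile $y_j=y_{B_j}$, and both follow $G'$ between blocks.

At least $m-2$ blocks are first on neither path. For such a block $B_j$, let $B_i$ and $B_{i'}$ be the preceding blocks along $P$ and $Q$. In $G'$, the paths from $y_i$ and $y_{i'}$ over two prescribed intervals are tame and have the same last $\lambda$ lines. If $i\ne i'$, this has probability at most $h'(D)$ given $G'$. If $i=i'$, these lines belong to a reunion, because the $i$th and $j$th echoes are distinct. This has probability at most $r'(D)$ given $G'$.

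Each of these events shares a variable $y_i$ with at most two others. So at least $(m-2)/3$ of them are independent given $G'$. By Claims 2 and 3, the probability that $P$ and $Q$ are tame and have $m$ such echoes is at most
$$N^{o(1)}\Lambda^mD_0^{-(m-2)/3}.$$
Since $\Lambda\le D_0^{1/40}$, this is smaller than any given negative power of $N$ when $m$ is a large enough constant. ∎

It remains to prove (O$_D$) for $\lambda>4D/\Lambda$. Delete from $Q$ all steps in echoes of length at least $4D/\Lambda$. By Claim 4, this deletes $\prec\lambda$ steps and leaves $\prec1$ subpaths. Claim 1 applies to each of these, which completes the induction.

Finally, $\eta$ can be arbitrarily small. The proposition therefore follows from (H$_D$), (O$_D$) and (7), using the monotonicity of $h$ between consecutive scales and Lemma 15(1) below $D_0$. ∎

## 8 Coverage is governed by the branching process

We now prove Proposition 11. Put $\rho=k^{1/(100m)}$, and take $\delta$ small enough that
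$$\sigma^{-10m}\le\rho^\beta .$$
Fix the intervals and starts of $P_1,\dots,P_m$. We explore these paths in order of time, and work on the event that they are tame. By (4) and Proposition 16,
$$\text{the number of old steps is}\prec\sigma J. \tag{12}$$
This alone is not enough, since we must estimate a quantity of order $\sigma^m$. We first show that old steps are rarely concentrated in a short interval.

### 8.1 Crowded steps are rare

**Lemma 17.** *Let $\rho\le D\le J$ and $l=\sigma^{2m}D$, and let $I$ be an interval of length at most $D$. Consider any collection of paths, possibly in another game, whose intervals are disjoint from one another and from $I$. Simultaneously for all such collections, the fraction of $y$ for which a tame initial segment of $(I,y)$ has an echo of length at least $2l$ with a path in the collection is $\prec\rho^{-\varepsilon/2}$.*

*Proof.* Such an echo includes $l$ consecutive times of $I$ beginning at a multiple of $l$. There are $O(\sigma^{-2m})$ choices for these times. By (I2), the corresponding word has $O(l^{-1-\varepsilon}N\log N)$ other occurrences. So $(I,y)$ must tamely reach one of $O(\sigma^{-2m}l^{-1-\varepsilon}N\log N)$ specified lines. Since $h(D)\prec D/N$, the fraction of such $y$ is $\prec\sigma^{-6m}D^{-\varepsilon}\le\rho^{-\varepsilon/2}$. ∎

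Call a step $t$ *$D$-crowded* if more than $\sigma^{1/2}D$ of the steps of its path in $(t-D,t]$ are old. Given a grid, call $t$ *captured* if it lies in the stretch after a block $B$ and, from the end of $B$ up to $t$, its path coincides with the path from $y_B$ in $G'$. For a grid of spacing $D\ge\rho$ we have the following.

> $(\ast\ast)$ Given $G$, a step that is neither $D$-crowded nor among the first $D$ steps of its path is captured with probability $1-O(\sigma^{1/2})$.

Indeed, by Lemma 14 it suffices that the grid avoids $t$, the old steps in $(t-D,t]$, and the first uses of their lines. These are at most $2\sigma^{1/2}D+1$ times.

**Lemma 18.** *The number of $\rho$-crowded steps is $\prec J\rho^{-\varepsilon/2}$.*

*Proof.* Suppose that $t$ is $D$-crowded, where $\rho\le D\le J$, and consider the subpath on $(t-D,t]$. Let $\lambda$ be the length of its longest echo with the earlier part of the exploration. By Proposition 16, the subpath has $\prec\lambda+\sigma D$ old steps. Hence $\lambda\ge2\sigma D$ with overwhelming probability. By (4), this is impossible if $D\ge N^{1-\varepsilon/3}$.

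There are boundedly many scales $D=\rho\sigma^{-i}$ below $N^{1-\varepsilon/3}$. It therefore suffices to bound, at each of them, the number of steps that are $D$-crowded but not $D'$-crowded, where $D'=D/\sigma$. We may ignore the first $D'$ steps of each path, because $D'\le J\rho^{-\varepsilon/2}$.

Take a grid of spacing $D'$. Say that the stretch after a block $B$ is *hit* if a tame initial segment of the path from $y_B$ in $G'$ has an echo of length at least $2\sigma^{2m}D'$ with the steps explored before $B$. By Lemmas 14(1) and 17, the conditional probability of this, given $G'$ and the past, is $\prec\rho^{-\varepsilon/2}$. By (P2), the hit stretches have total length $\prec J\rho^{-\varepsilon/2}$.

Let $t$ be one of the steps to be counted. By $(\ast\ast)$, with probability $1-o(1)$ it is captured and its stretch contains $(t-D,t]$. By (I2), the echo found above has shift greater than $2D'$ in absolute value, so its earlier occurrence precedes the block. Since $\sigma D\ge\sigma^{2m}D'$, the stretch is hit. By Markov's inequality, with probability at least $1/2$ at least half of the steps to be counted lie in hit stretches. This gives the required bound. ∎

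### 8.2 Proof of Proposition 11

Take a grid of spacing $\rho$, and consider only the stretches that lie between two blocks. For each such stretch $a$, let $Q_a$ be the path over $a$ in $G'$, starting from the profile attached to the preceding block. Let $Y'$ be the fraction of profiles that, for every $i\le m$, are covered by some $Q_a$ with $a$ a stretch of $P_i$. We estimate $Y'$ for each fixed offset, and then compare it with $Y$.

**The mean of $Y'$.** Fix a profile $x$. Let $q_a$ be the fraction of starts whose path over $a$ in $G'$ covers $x$, and let $q^{(i)}$ be the sum of $q_a$ over the stretches of $P_i$. Given $G'$, the paths $Q_a$ are independent. So the conditional probability that $x$ is counted by $Y'$ lies between
$$\Big(1-\sum_iq^{(i)}\Big)\prod_iq^{(i)}\qquad\text{and}\qquad\prod_iq^{(i)}. \tag{13}$$

Let $Z_a$ be the sum of $Z(u)$ over the prefixes $u$ of the word of $a$. Given any $m+1$ stretches, apply Lemma 13 to the $O(\rho^2)$ factors of their words. Outside an event of probability $O(\rho^2k^{-1/3})$, we have $Nq_a=Z_a$ for each of these stretches.

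Lemma 15(1) gives $Nq_a\prec\rho^2$. Lemma 12, with mass $\rho^{-3}$ on each prefix, shows that every $L^q$ norm of $Z_a$ is $O(\rho^3)$. By the Cauchy–Schwarz inequality, the mixed moments of the $Nq_a$ and of the $Z_a$, of order at most $m+1$, therefore differ by $O(\rho^{3m+4}k^{-1/6})=o(1)$.

Put $V_i=J^{-1}\sum_aZ_a$, summing over the stretches of $P_i$. Then $V_i=V_\mu$, where $J\bar\mu(u)$ is the number of occurrences of $u$ inside these stretches. This measure is admissible, by (I2) and because $\rho^2\le J$. So the $V_i$ have bounded moments. Summing the mixed moments in (13) gives
$$\mathbb EY'=\big(\mathbb E[V_1\cdots V_m]+o(1)\big)\sigma^m. \tag{14}$$
Here $\mathbb E[V_1\cdots V_m]$ is bounded and $\mathbb EV_1\to1$. Under (M1), Lemma 12 gives $\mathbb E[V_1\cdots V_m]\to\mathbb EW^m$. All of this is uniform in the intervals and the offset.

**Concentration of $Y'$.** The variable $Y'$ is a function of $O(N)$ independent winners and starts. Resampling a start changes it by at most $\rho/N$. Resampling a winner affects only those $Q_a$ that use its line. By Lemma 15(1) and (P2) there are $\prec\rho$ of these, so the change is $\prec\rho^2/N$. By (P3),
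$$|Y'-\mathbb EY'|\prec\rho^2N^{-1/2}\le\sigma^{m+1}. \tag{15}$$

**An upper bound on $Y$.** Discard the profiles covered at $\rho$-crowded steps, or within $2\rho$ steps of either end of a path. By Lemma 18, these form a fraction $o(\sigma^m)$ of all profiles.

For each remaining profile counted by $Y$, choose a step of each $P_i$ that covers it. By $(\ast\ast)$, with probability $1-O(\sigma^{1/2})$ all $m$ steps are captured, and the profile is then counted by $Y'$. By Markov's inequality, with probability at least $1/2$ over the offset,
$$Y'\ge(1-o(1))Y-o(\sigma^m). \tag{16}$$

**A lower bound on $Y$.** Say that a stretch $a$ *fails* if $Q_a$ differs from the true path over $a$. By Lemma 14, the stretch or its preceding block must then contain an old step such that this step, or the first use of its line, lies in a block. By (12), the expected number of such steps is $\prec\sigma J/\rho$. Hence, with probability at least $1/2$ over the offset, at most $\sigma^{1/2}J/\rho$ stretches fail.

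Every profile counted by $Y'$ but not by $Y$ is covered by $Q_a$ for some failed stretch $a$. We show that so few stretches cannot account for much of $Y'$.

Put $l=\sigma^{2m}\rho$. Call $Q_a$ *exceptional* if it is not tame, or has an echo of length at least $2l$ with another $Q_{a'}$. Given $G'$, reveal the starts in order and apply Lemmas 15(2) and 17 together with (P2). Then do the same in reverse order. This shows that $\prec(J/\rho)\rho^{-\varepsilon/2}$ paths are exceptional. They cover a fraction $o(\sigma^m)$ of the profiles, and we discard these profiles.

Fix $a$ with $Q_a$ tame, and let $S$ be the set of at most $k\rho$ profiles that it covers. Take in turn each of the $m-1$ paths $P_i$ not containing $a$. Each time, replace $S$ by the part of $S$ covered by those $Q_{a'}$ on $P_i$ that are tame and have no echo of length at least $2l$ with $Q_a$.

Distinct lines meet in at most one profile. So by Proposition 16(2), each such $Q_{a'}$ covers $\prec kl+\rho^2\le2kl$ profiles of $S$. By Proposition 16(1), given $G'$, the probability that $Q_{a'}$ is tame and covers a specified profile is $\prec\rho/N$. By (P2), the new set has size $\prec\sigma|S|+kl$. After $m-1$ replacements its size is $\prec k\rho\sigma^{m-1}$. The final set contains every undiscarded profile that is covered by $Q_a$ and counted by $Y'$.

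Thus, with overwhelming probability, any $\sigma^{1/2}J/\rho$ stretches account for a fraction $\prec\sigma^{m+1/2}$ of all profiles, apart from those discarded. Whenever at most that many stretches fail, we obtain
$$Y'\le Y+o(\sigma^m). \tag{17}$$

Each of (16) and (17) holds with probability at least $1/2$ over the offset, apart from events whose probability is $O(N^{-C})$ for every $C$. For every offset, (14) and (15) determine $Y'$ with overwhelming probability. Hence $Y$ satisfies the asserted bounds with overwhelming probability. A union bound over intervals and starts completes the proof. ∎

## 9 Clocks

*Proof of Theorem 6(1).* By Theorem 1, it suffices to show that $p(l)=O(l)$. If the rates span a space of dimension one, the sequence is periodic. Otherwise write $\alpha_i=a_i\omega_1+b_i\omega_2$, with $a_i,b_i\in\mathbb Z$ and $\omega_1/\omega_2$ irrational.

Player $i$ revises when the point $(t\omega_1,t\omega_2)$ of the torus $\mathbb T^2$ crosses the set $\{z:a_iz_1+b_iz_2+\varphi_i\in\mathbb Z\}$. This set is a finite union of circles transverse to the flow. Revisions are never simultaneous, so circles of different players are distinct and meet in finitely many points.

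A factor of length $l$ is determined by $O(l)$ consecutive revisions. Their order is a function of the initial position on the circles. This function is locally constant, except at positions whose orbit meets one of the intersection points within time $O(l)$. There are $O(l)$ such positions, so there are $O(l)$ factors. ∎

*Proof of Theorem 6(2).* Label the players so that $\alpha_1>\dots>\alpha_n$, and put $\gamma=(\alpha_i/\alpha_n)_{i<n}$. Write $\|\cdot\|$ for distance to the nearest integer. For the rates in question, and for every $\eta>0$, there is $c>0$ such that the following hold for all $q\ge1$.

- **(D1)** Every box in $\mathbb T^{n-1}$ of volume at least $q^{\eta-1}/c$ contains one of $\gamma,2\gamma,\dots,q\gamma$.
- **(D2)** $\max_i\|q\gamma_i\|\ge cq^{-1/(n-1)-\eta}$.

Property (D1) follows from the discrepancy bound $O(q^{\eta-1})$, due to Schmidt (1964) for almost all $\gamma$ and to Niederreiter (1972) in the algebraic case. Property (D2) follows from the Borel–Cantelli lemma for almost all $\gamma$, and from Schmidt (1970) in the algebraic case.

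Condition (I1) is clear. At a revision of player $n$, let $x\in\mathbb T^{n-1}$ list the fractional parts of $\alpha_it+\varphi_i$ for $i<n$. At the next revision of player $n$, this vector is $x+\gamma$. The positions that produce a given finite succession of revisions form a finite union of polytopes. Uniform equidistribution of the rotation therefore gives (M1).

Every word of length two is produced by a non-empty open set of clock positions, so it has positive frequency. The slower of two players never moves twice without the faster moving in between. Taking $j'$ to be the slower player gives (M2).

For (I2), suppose that a word of large length $l$ occurs twice, with corresponding moves of player $n$ being $q$ of that player's revisions apart. Put $v=q\gamma$. Only moves of player $1$ are ever deleted. So, for $\Omega(l)$ consecutive points $x$ of the orbit, the positions $x$ and $x+v$ agree in two respects:

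- for each $1<i<n$, they give the same number of revisions by $i$ before the next revision by $n$;
- they give the same previous mover.

The number of revisions by $i$ is $\lfloor x_i+\gamma_i\rfloor$. It differs between $x$ and $x+v$ when $x_i$ lies in a certain arc of length $\Omega(\|v_i\|)$. By (D1), $\|v_i\|=O(l^{\eta-1})$ for $1<i<n$.

The previous mover is player $1$ exactly when $x_1<\min_{1<i<n}\alpha_1x_i/\alpha_i$. Restrict each $\alpha_1x_i/\alpha_i$, for $1<i<n$, to $[0.4,0.6]$. For large $l$, the minimum then lies in $[1/3,2/3]$ at both $x$ and $x+v$. There is an arc of length at least $\|v_1\|/3$ on which one of $x_1$ and $x_1+v_1$ lies in $(0,1/3)$ and the other lies in $(2/3,1)$. This gives a box of volume $\Omega(\|v_1\|)$ on which the previous movers differ. By (D1), $\|v_1\|=O(l^{\eta-1})$ as well.

Since $n\ge3$, property (D2) with $\eta=1/10$ now gives $q=\Omega(l^{3/2})$. The two occurrences are at least $q$ positions apart, so (I2) holds with $\varepsilon=1/2$ and $g$ large enough. ∎

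*Proof of Corollary 7.* We may assume that $n$ is large. By (1), (2) and Chebyshev's inequality, it suffices to show that $\operatorname{Var}W=O(n^{-1/4})$. The sequence has at least $n-1$ letters per unit of real time on average.

Player $i$ revises at rate at most $2$. At these revisions the other clocks are equidistributed, so the proportion followed immediately by a revision of a given player $j\ne i$ is at most $\int_0^12(1-t)^{n-2}dt=2/(n-1)$. Hence $\nu(u)\le4/(n-1)^2$ whenever $|u|\ge2$.

Among the players with rates $\alpha_1,\dots,\alpha_4$, choose three that do not include the fastest of all $n$ players. Their moves are never deleted. A factor $u$ of length $l\ge n^{3/2}$ therefore determines a factor of length $\Omega(l/n)$ in the clock sequence of these three players. By the proof of Theorem 6(2), occurrences of $u$ are separated by real time $\Omega((l/n)^{3/2})$. There are only four possible triples, so the implied constants do not depend on $n$. Thus $\nu(u)=O(n^{1/2}l^{-3/2})$.

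By (1),
$$\operatorname{Var}W\le\sum_{l\ge2}\max_{|u|=l}\nu(u)=O\Big(n^{-1/2}+n^{1/2}\sum_{l\ge n^{3/2}}l^{-3/2}\Big)=O(n^{-1/4}).\qquad∎$$
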